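# Exact asymptotics of Kullback–Leibler points and a lower bound on their integration error

Claude

*Autonomous unpublished manuscript*

## Abstract

Kullback–Leibler points minimize the divergence between their kernel density estimator and a target density on $R^d$. They were introduced with a convergence theorem but without a rate. This paper determines their accuracy for a class of smooth, light-tailed targets that contains normal, banana-shaped and compactly supported bump densities. The kernel is symmetric, nonnegative, rapidly decreasing and mildly regular, and the bandwidth satisfies $h\to0$ and $N=nh^d\to\infty$. If $h$ decreases at least polynomially, the minimum divergence is asymptotic to $C_Ka(N)/N$, where $C_K$ depends only on the kernel and $a$ is a slowly varying function determined by the tails of the target. For every bandwidth sequence, the worst-case error for sufficiently smooth integrands is $(h^2+1/N)N^{o(1)}$. Both this error and the discrepancy are at least $n^{-2/(d+2)-o(1)}$, which is worse than the Monte Carlo rate when $d\ge3$. For the standard normal target and the exponential kernel, we find the exact leading term of the error in the second moment.

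**Keywords** Discrepancy · Kernel mixture · Numerical integration · Quantization · Representative points

**Mathematics Subject Classification** 62K99, 62G07, 65D32

## 1 Introduction

A deterministic set of representative points is useful when it describes a distribution better than a random sample of the same size. Wang and Sun (2024) proposed to choose $n$ points whose kernel density estimator $f_n$ is closest to the target $f$ in Kullback–Leibler (KL) divergence. Their theorems state that the divergence and the discrepancy of these *KL points* tend to zero, and their simulations, with $n\le300$, show smaller integration errors than Monte Carlo (MC). It is natural to ask whether the theorems can be strengthened to a rate that beats $n^{-1/2}$.

Consider their opening example, the banana-shaped density

$$f(\mathbf x)\propto\exp\left\{-x_1^2/200-(x_2-0.03x_1^2-3)^2/2\right\}.\tag{1}$$

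With bandwidth $h$, one point adds a bump of height about $1/(nh^2)$ to $f_n$. Near the mode many bumps overlap, and careful placement makes the fit very accurate. Along the contour where $f$ is itself about $1/(nh^2)$, a single bump is as tall as the target. We show that a layer around this contour produces asymptotically all of the divergence. A larger bandwidth pushes the layer outwards, but it also biases the points, because they must compensate for the smoothing. The two effects together limit what KL points can achieve.

Two lines of earlier work are close to ours. The first concerns other criteria for representative points. Minimizers of the energy distance (Mak and Joseph 2018), and of maximum mean and kernel Stein discrepancies (Xu et al. 2022), improve on the MC rate under suitable conditions.

The second concerns approximation by finite mixtures. With a Gaussian kernel, the KL criterion is the mollified relative entropy of variational inference. Huix et al. (2024, Theorem 7) bound its minimum when $f$ is a mixture of such kernels, and Petit-Talamon et al. (2025) extend the bound to unequal variances. For the standard normal target, the bound of Huix et al. evaluates to $(1+\log n)/(nh^{2d})$. Turner et al. (2021) give worst-case $L^2$ lower bounds for equally weighted kernel estimators on the line, and Ma et al. (2024) study Gaussian mixtures with free weights and fixed variance. These results give neither the exact order of the KL criterion for a given target as $h\to0$ nor the integration error of its minimizers.

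In this paper we obtain both for smooth, light-tailed targets. For the standard normal target and polynomially decreasing $h$, the minimum divergence is asymptotic to a constant times $\{\log(nh^d)\}^{d/2-1}/(nh^d)$. This improves the bound above by the factor $h^d$, up to logarithms, and is exact. For every target in our class, no admissible kernel or bandwidth gives KL points a discrepancy below $n^{-2/(d+2)-o(1)}$.

The reduction to a homogeneous problem on large cubes follows the pattern of Zador's theorem (Graf and Luschgy 2000) and of results on short-range particle systems (Hardin et al. 2020; Jex et al. 2023). Here it is applied to a moving layer that holds a vanishing fraction of the points. We also use stratification along the Hilbert curve (He and Owen 2016), an iterated correction of the mixing density similar to that of Kruijer et al. (2010), and the classical dilation argument behind virial identities.

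Section 2 gives the minimum divergence and the distribution of KL points in the tails. Section 3 treats numerical integration, Sect. 4 gives examples, and Sect. 5 concludes. The proofs are in the Appendix.

## 2 The minimum Kullback–Leibler divergence

**Definition 1** (*KL points*, after Wang and Sun 2024) For $\mathbf x_1,\dots,\mathbf x_n\in R^d$, let

$$f_n(\mathbf x)=\frac1{nh^d}\sum_{i=1}^nK\left(\frac{\mathbf x-\mathbf x_i}h\right),\qquad D(f_n\|f)=\int_{R^d}f_n\log\frac{f_n}f .$$

Let $D_n$ be the infimum of $D(f_n\|f)$ over all choices of the points. Any minimizer $\{\boldsymbol\xi_i\}_{i=1}^n$ is a set of KL points.

Write $h=h_n$ and $N=nh^d$. We use the following conditions on the kernel and the bandwidth.

- (K1) $K$ is a probability density, $K(-\mathbf t)=K(\mathbf t)$, and $\int\mathbf t\mathbf t'K(\mathbf t)d\mathbf t=\mu_2I$.
- (K2) $(1+|\mathbf t|)^mK(\mathbf t)$ is bounded for every $m$, and $\int|K(\mathbf t+\mathbf z)-K(\mathbf t)|d\mathbf t\le C|\mathbf z|^\alpha$ for some $\alpha\in(0,1]$.
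- (K3) $h\to0$ and $N\to\infty$.
- (K4) $h\le n^{-\theta}$ for some $\theta>0$ and all large $n$.

The Epanechnikov, uniform, Gaussian and exponential kernels satisfy (K1)–(K2), and so does the exponential kernel truncated to a centred cube. Condition (K3) is the bandwidth condition of Wang and Sun. We need (K4) only in this section. The conditions on the target are as follows.

- (A1) $f\in C^\infty(R^d)$, $(1+|\mathbf x|)f(\mathbf x)$ is bounded, and $|\partial^\beta f|\le C_{\beta,\epsilon}f^{1-\epsilon}$ for every multi-index $\beta$ and every $\epsilon\in(0,1)$.
- (A2) For $v(t)=\mathrm{vol}\{f>1/t\}$, there is a positive slowly varying function $a$ such that $\{v(st)-v(t)\}/a(t)\to\log s$ as $t\to\infty$, for every $s>0$.
- (A3) Either $K$ has compact support, or $\log(1/f)$ is bounded above by a polynomial.

Under these conditions KL points exist for all large $n$, and our results hold for every choice of them. The limiting constant comes from the problem of fitting a constant function by translates of $K$.

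**Definition 2** Let $\psi(p,q)=p\log(p/q)-p+q$. A *periodic configuration* is a locally finite multiset $X\subset R^d$, possibly empty, that is invariant under a cubic lattice. Put $u_X=\sum_{\mathbf x\in X}K(\cdot-\mathbf x)$, and let $\langle\cdot\rangle$ denote the average over a period. Define

$$\Psi(X,s)=\langle\psi(u_X,s)\rangle,\qquad\Phi(s)=\inf_X\Psi(X,s),\qquad C_K=\int_0^\infty\Phi(s)\frac{ds}s .$$

**Proposition 1** *Assume (K1)–(K2), and let $s_*=\exp(\int K\log K-1)$. Then $\Phi$ is continuous, $0\le\Phi(s)\le s$, and $\Phi(s)=s$ for $s\le s_*$. In particular, $C_K\ge s_*>0$.*

**Theorem 1** *Assume (K1)–(K4) and (A1)–(A3). Then $C_K<\infty$ and*

$$D_n=(C_K+o(1))\,\frac{a(N)}N .\tag{2}$$

As a lower bound, (2) applies to every point set, however it is generated. The next theorem shows where KL points stop, and that $\Phi$ measures their shortage in the tails.

**Theorem 2** *Under the conditions of Theorem 1, $N\min_if(\boldsymbol\xi_i)\to s_*$. Moreover, for every $s>0$,*

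$$\frac1n\#\{i:f(\boldsymbol\xi_i)\le s/N\}=\{s-\Phi(s)+o(1)\}\frac{a(N)}N,$$

*whereas the target probability of $\{f\le s/N\}$ is $\{s+o(1)\}a(N)/N$.*

## 3 Numerical integration

Let $F$ be the distribution function of $f$, and let $F_n^{KL}$ be the empirical distribution function of the KL points. Let $\|\phi\|_k=\max_{|\beta|\le k}\sup|\partial^\beta\phi|$ and

$$\mathrm{err}_n(\phi)=\frac1n\sum_{i=1}^n\phi(\boldsymbol\xi_i)-\int\phi f .$$

Pinsker's inequality controls $\int\phi(f_n-f)$ only up to $\sqrt{D_n}$, which is too crude for small bandwidths. A much smaller remainder follows from the fact that no single KL point can be relocated with advantage.

**Theorem 3** *Assume (K1)–(K3) and (A1)–(A3), and fix $k\ge2d+22$. Uniformly over $\|\phi\|_k\le1$,*

$$\mathrm{err}_n(\phi)=-\frac{\mu_2h^2}2\int f\Delta\phi+O\left(h^4+\frac{v(N)}N\right),\tag{3}$$

*where $v(N)=N^{o(1)}$. Furthermore,*

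$$\sup_{\|\phi\|_k\le1}|\mathrm{err}_n(\phi)|=\left(h^2+\frac1N\right)N^{o(1)},\qquad\sup_{\mathbf x}|F_n^{KL}(\mathbf x)-F(\mathbf x)|\ge\left(h^2+\frac1N\right)N^{-o(1)}.\tag{4}$$

*Both quantities are therefore at least $n^{-2/(d+2)-o(1)}$. The first attains this exponent when $h=n^{-1/(d+2)}$.*

An independent sample has discrepancy $O_P(n^{-1/2})$, so KL points have asymptotically larger discrepancy whenever $d\ge3$. Wang and Sun recommend $h\asymp n^{-1/(d+4)}$. For that choice, (3) gives an error of exact order $n^{-2/(d+4)}$ whenever $\int f\Delta\phi\ne0$. This is slower than the MC rate in every dimension.

For the exponential kernel, whose truncation they use in practice, the obstruction can be computed exactly for one familiar integrand.

**Theorem 4** *Let $f$ be the standard normal density and $K(\mathbf t)\propto e^{-|\mathbf t|}$, and assume (K3). With $\omega_d=2\pi^{d/2}/\Gamma(d/2)$,*

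$$1-\frac1{nd}\sum_{i=1}^n|\boldsymbol\xi_i|^2=(1+o(1))\left\{(d+1)h^2+C_K\,\omega_d\frac{(2\log N)^{d/2-1}}N\right\}.\tag{5}$$

*The smallest order of this error over all such bandwidth sequences is $n^{-2/(d+2)}(\log n)^{(d-2)/(d+2)}$.*

The two terms in (5) have the same sign, so no tuning of $h$ makes them cancel.

## 4 Examples

For each density below, the level sets are balls or sheared ellipses, and $v$ can be written down directly. Each derivative of $f$ equals $f$ times a factor of at most polynomial growth in $|\log f|$, which gives (A1).

| Target | $a(t)$ | Kernels allowed by (A3) |
|---|---|---|
| Standard normal | $\omega_d(2\log t)^{d/2-1}$ | all |
| Banana-shaped density (1) | $20\pi$ | all |
| $f\propto\exp\{-1/(1-\mathbf x'\mathbf x)\}$ on the unit ball | $\omega_d/(2\log^2t)$ | compactly supported |

For instance, Theorem 1 gives $D_n\sim20\pi C_K/(nh^2)$ for (1).

The third example lies within the exact framework of Wang and Sun, who confine the points and the integral to a compact support $\mathcal X$. Take the Epanechnikov kernel, so that all their hypotheses hold. If a kernel centred in $\mathcal X$ extends outside $\mathcal X$, their criterion is infinite, because $\log(1/f)$ is not integrable near any boundary point. Ours is infinite as well. The two definitions thus have the same minimizers, and (2) and (4) bound the rates that are possible in their Theorems 1 and 3.

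The function $\Phi$ is explicit when $K$ is uniform on $[-1/2,1/2]^d$. Then $u_X$ takes integer values, and $m$ copies of $\mathbb Z^d$ give $u_X=m$ almost everywhere. Hence $\Phi(s)=\min_{m=0,1,\dots}\psi(m,s)$.

## 5 Conclusion

For the targets considered here, the accuracy of KL points is limited by a smoothing bias of order $h^2$ and by a tail layer of mass about $1/(nh^d)$. Their balance gives the exponent $2/(d+2)$.

The results are asymptotic and do not contradict good performance for small $n$. Theorems 2–4 concern exact minimizers and unweighted averages, rather than the output of a greedy algorithm. Densities with a jump at the boundary of their support are not covered. It remains open whether the discrepancy bound in (4) is attained, and which configurations determine $\Phi$ for radial kernels when $d\ge2$.

## Appendix A: Proofs

We drop the bold type and measure lengths in units of $h$. Put

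$$y_i=\xi_i/h,\quad K_y=K(\cdot-y),\quad K_i=K_{y_i},\quad u=\sum_iK_i,\quad\lambda(y)=Nf(hy),\quad\mathcal E(u)=\int\psi(u,\lambda).$$

Then $\int u=\int\lambda=n$ and $\mathcal E(u)=nD(f_n\|f)$. Also put

$$W=a(N)h^{-d},\qquad V=v(N)h^{-d}=\mathrm{vol}\{\lambda>1\},\qquad r=h^{-1/2},\qquad\kappa=\sup K .$$

We use the convention $0\cdot\infty=0$ and the elementary inequalities

$$(\sqrt p-\sqrt q)^2\le\psi(p,q)\le(p-q)^2/q,\qquad p\le\psi(p,q)+2q.\tag{6}$$

By Fatou's lemma, $\mathcal E$ is lower semicontinuous in the points. Since $u\log u\ge\sum K_i\log K_i$, Jensen's inequality gives $\mathcal E(u)\ge n\int K\log K-\sum\log(K*\lambda)(y_i)$, which diverges if a point escapes to infinity. Thus a minimizer exists whenever $D_n<\infty$.

***Proof of Proposition 1*** The empty configuration gives $\Phi(s)\le s$. Let $\rho(X)=\langle u_X\rangle$ be the number of points per unit volume. Then

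$$\Psi(X,se^\sigma)=\Psi(X,s)-\sigma\rho(X)+s(e^\sigma-1).\tag{7}$$

So $\Phi(e^\sigma)-e^\sigma$ is finite and concave in $\sigma$, hence continuous. Finally, $\langle u_X\log u_X\rangle\ge\rho(X)\int K\log K$, which gives $\Psi(X,s)\ge s+\rho(X)\log(s_*/s)$. □

Until Lemma 4, we assume (K1)–(K4) and (A1)–(A3), and take $n$ large. The arguments apply along any sequence of pairs $(n,h)$ satisfying these conditions. A quantity is called *negligible* if it is $O(n^{-m})$ for every $m$. By (K2) and (K4), the supremum and the integral of $K$ over $\{|z|>r\}$ are negligible.

**Lemma 1**

(a) *For fixed $L$, $\lambda(y+z)/\lambda(y)\to1$ uniformly over $\lambda(y)\ge1/n$ and $|z|\le Lr$. In particular, for fixed $0<s<s'$, the sets $\{\lambda\le s\}$ and $\{\lambda\ge s'\}$ are more than $Lr$ apart. Also $K*\lambda\le(1+o(1))\lambda+3/n$ everywhere.*

(b) *Uniformly over $\lambda(y)\ge1/n$, the integral $\int_{|z|>r}K(z)\{1+|\log\lambda(y+z)|\}dz$ is negligible, and $K*\log\lambda(y)=\log\lambda(y)+o(1)$.*

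(c) *If $\chi$ is piecewise continuous and $|\chi(s)|\le C\min(s,1/s)^c$ for some $c>0$, then*

$$W^{-1}\int\chi(\lambda(y))dy\to\int_0^\infty\chi(s)\frac{ds}s .$$

*Moreover, $v(N)=N^{o(1)}$, $W\ge n^{\theta/2}$, $W=O(V)$ and $V=o(n)$.*

(d) *Let $k_0=\lceil2/\theta\rceil$, $\|\phi\|_{k_0}\le1$ and $\lambda_\phi(y)=\phi(hy)\lambda(y)$. There is a function $g_\phi$ with $g_\phi=\lambda_\phi+o(\lambda)$ on $\{\lambda\ge1/n\}$ that has the following property. For fixed $s>0$ and $\tau\in(1,2]$, the function $m_\phi=K*(g_\phi1_{\{\lambda>s\}})$ equals $\lambda_\phi+O(\lambda/n)$ on $\{\lambda>\tau s\}$, satisfies $|m_\phi|\le5s$ elsewhere, and makes $\int_{\lambda<s/\tau}|m_\phi|(1+|\log\lambda|)$ negligible. These estimates are uniform in $\phi$.*

***Proof*** (a) Take $\epsilon=\theta/8$. By (A1), $f^\epsilon$ is Lipschitz. If $\lambda(y)\ge1/n$, then $f(hy)\ge n^{-2}$, so $f^\epsilon(hy)\ge h^{1/4}$. Replacing $y$ by $y+z$ changes this value by $O(h^{1/2})$, which proves the first two claims. If $\lambda(y)<1/n$, it follows that $\lambda\le2/n$ within distance $r$ of $y$. The bound on $K*\lambda$ follows in both cases.

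(b) For compactly supported $K$, the integral vanishes. Otherwise, (A1) gives $|hy|\le Cn^2$, so (A3) bounds $|\log\lambda(y+z)|$ by a polynomial in $n$ and $|z|$. Now use (K2), and then (a).

(c) The image of $W^{-1}\mathrm{vol}$ under $\lambda$ gives $(s,s']$ the mass $\{v(N/s)-v(N/s')\}/a(N)$, which tends to $\log(s'/s)$. It remains to control the two ends. Potter's bound (Bingham et al. 1987, Theorem 1.5.6) states that $a(t')/a(t)\le2\max(t/t',t'/t)^\epsilon$ for $t,t'\ge t_0(\epsilon)$. Thus, for $t_0$ large, the mass of $(s,es]$ is at most $C\max(s,1/s)^\epsilon$ if $N/s\ge t_0$. If $N/s<t_0$, it is at most $v(t_0)/a(N)\le CN^\epsilon\le C's^\epsilon$. Taking $\epsilon<c$ proves the limit. The remaining claims follow from $v(et)-v(t)\sim a(t)=t^{o(1)}$.

(d) Let $Tg=g-K*g$ and $g_\phi=\sum_{j<k_0}T^j\lambda_\phi$. Then $|g_\phi|\le CN$ and $K*g_\phi=\lambda_\phi-T^{k_0}\lambda_\phi$. The function $T^j\lambda_\phi$ is the expectation of a $j$-fold difference with independent steps $Z_1,\dots,Z_j\sim K$. The derivatives of $\lambda_\phi$ of order $j$ are bounded by $Ch^jNf(hy)^{1-\theta/8}$. Separating the event $\max|Z_l|>r$ and using (a), we obtain $|T^j\lambda_\phi|\le Ch^{j/2}\lambda$ on $\{\lambda\ge1/n\}$ for $1\le j\le k_0$. Since $h^{k_0/2}\le1/n$, the claims follow from (a) and (b). □

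We write $g$ for $g_\phi$ when $\phi\equiv1$.

**Lemma 2** $nD_n=O(W)$ *and* $\limsup nD_n/W\le C_K$.

***Proof*** Fix $M>1$ and $\eta>0$. By continuity and compactness, there are levels $1/M=s_0<\dots<s_J=M$ and periodic configurations $X_j$ such that $\Psi(X_j,s)\le\Phi(s)+\eta$ on $[s_{j-1},s_j]$. In $\Lambda_j=\{s_{j-1}<\lambda\le s_j\}$, place the points of $X_j\cap\Lambda_j$. By Lemma 1(a) and (c), this uses $n_1=O(W)$ points.

Integrating $K*(g1_{\{\lambda>M\}})$ and using Lemma 1(c) and (d) gives $\int_{\lambda>M}g=n+O(W)$. Hence there is $b=1+O(W/n)$ such that the nonnegative function $\nu=bg1_{\{\lambda>M\}}$ has integral $n-n_1$.

Take a cube containing $\{\lambda>M\}$. The rescaled Hilbert curve $\gamma$ maps an interval onto this cube, preserves measure, and satisfies $|\gamma(t)-\gamma(t')|\le2\sqrt{d+3}\,|t-t'|^{1/d}$ (He and Owen 2016, Sect. 2). Cut the interval into $n-n_1$ consecutive pieces $I_i$, on each of which $\nu\circ\gamma$ has integral one. Draw a parameter from each piece independently, with this density, and let $Y_i$ be its image under $\gamma$. Let $\tilde u$ be the kernel sum of all $n$ points.

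Fix $\tau\in(1,2]$ and put $\mathcal T=\bigcup_{j=0}^J\{s_j/\tau\le\lambda\le\tau s_j\}$. We bound $E\,\mathcal E(\tilde u)$ on four regions.

*The set $\mathcal T$.* Here $E\tilde u$ and $\mathrm{var}\,\tilde u\le\kappa E\tilde u$ are bounded independently of $\tau$. By (6) and Lemma 1(c), the contribution is at most $(C_{M,\eta}\log\tau+o(1))W$.

*The sets $\Lambda_j\setminus\mathcal T$.* Here $\tilde u-u_{X_j}$ is negligible. Every period cell of $X_j$ that meets this set lies in $\Lambda_j$, and $\lambda$ varies by $o(1)$ on it. The total contribution is at most $\{\int_{1/M}^M(\Phi(s)+\eta)ds/s+o(1)\}W$.

*The set $\{\lambda<1/(\tau M)\}$.* Here $\tilde u\le1$, so $\psi(\tilde u,\lambda)\le\lambda+\tilde u|\log\lambda|$. By Lemma 1(b) and (c), the contribution is at most $(1/M+o(1))W$.

*The set $\{\lambda>\tau M\}$.* By (6), $E\psi(\tilde u,\lambda)\le\{(E\tilde u-\lambda)^2+\mathrm{var}\,\tilde u\}/\lambda$. By Lemma 1(d), the bias term integrates to $O(W^2/n)=o(W)$. Pieces whose images stay more than $r$ from this set add a negligible variance.

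The image of any other piece contains a point within distance $r$ of the set. Let $\lambda_i$ be the value of $\lambda$ at that point. Within distance $2r$ of it, both $\nu$ and $\lambda$ equal $(1+o(1))\lambda_i$. A parameter interval of length $2/\lambda_i$ through that point would have an image of bounded diameter, and hence mass $2+o(1)$. Therefore $|I_i|=(1+o(1))/\lambda_i$ and $\mathrm{diam}\,\gamma(I_i)\le C\lambda_i^{-1/d}$. Since $\int(K_y-K_{y'})^2\le C|y-y'|^\alpha$, we get, up to a negligible term,

$$\int_{\lambda>\tau M}\frac{\mathrm{var}\,K(y-Y_i)}{\lambda(y)}dy\le C\lambda_i^{-1-\alpha/d}\le C'\int_{I_i}\lambda(\gamma(t))^{-\alpha/d}dt .$$

The sum over these pieces is at most $C'\int_{\lambda>M}\lambda^{-\alpha/d}\le(C''M^{-\alpha/d}+o(1))W$. The constant $C''$ does not depend on $M$, $\eta$ or $\tau$.

Some realization has energy at most the expectation, so $nD_n=O(W)$. Letting $n\to\infty$, $\tau\downarrow1$, $\eta\downarrow0$ and $M\to\infty$, in this order, proves the second claim. □

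From now on, $u$ is the kernel sum of a set of KL points.

**Lemma 3** *Let $w=\log\{(u+\kappa)/\lambda\}$.*

(a) *There is $\varepsilon_n=O(V/n)$ such that $K*w\ge-\varepsilon_n$ everywhere.*

(b) $\min_i\lambda(y_i)\to s_*$.

(c) *Every unit cube $Q$ contains at most $C\inf_Q\lambda$ of the points $y_i$. In particular, for fixed $s$, $u$ is bounded on $\{\lambda\le s\}$ uniformly in $n$.*

***Proof*** Let $A(y)=\mathcal E(u+K_y)-\mathcal E(u)$ be the cost of adding a point, and let $B_i=\mathcal E(u)-\mathcal E(u-K_i)$ be the gain from removing one. Optimality and the convexity of $\psi(\cdot,\lambda)$ give

$$0\le\mathcal E(u-K_i+K_y)-\mathcal E(u)\le A(y)-B_i\quad\text{for all }i,y.\tag{8}$$

Convexity and $\log(1+t)\le t$ also give

$$A(y)\le\int K_y\log\frac{u+K_y}\lambda,\qquad A(y_i)\le\int K_i\log\frac u\lambda+\int\frac{K_i^2}u,\qquad B_i\ge\int K_i\log\frac u\lambda-\int\frac{K_i^2}u.\tag{9}$$

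By Lemma 2, $\sum_i\int K_i\log(u/\lambda)=nD_n=O(W)$. By (6) and Lemma 1(c),

$$\sum_i\int\frac{K_i^2}u\le\int\min(u,\kappa)\le\mathcal E(u)+\int\min(2\lambda,\kappa)=O(V).$$

Averaging (9) over $i$ and using (8), we find $\varepsilon_n=O(V/n)$ with

$$B_i\le\varepsilon_n,\qquad A(y)\ge-\varepsilon_n\quad\text{for all }i,y.\tag{10}$$

Part (a) now follows from the first inequality in (9).

(b) Since $u\ge K_i$, (9) and Jensen's inequality give $B_i\ge\log s_*-\log(K*\lambda)(y_i)$. By (10) and Lemma 1(a), $\min_i\lambda(y_i)\ge s_*-o(1)$.

Suppose that $\min_i\lambda(y_i)\ge s'>s>s_*$ along a subsequence, and choose $y$ with $\lambda(y)=s$. All the points are more than $2r$ from $y$, so $\int\sqrt{uK_y}$ is negligible. The inequality $\log(1+t)\le\sqrt t$ gives

$$(u+K_y)\log(u+K_y)-u\log u\le K_y\log K_y+2\sqrt{uK_y}.$$

By Lemma 1(b), $A(y)\le\log(s_*/s)+o(1)$, which contradicts (10).

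(c) Suppose that $Q$ contains $m\ge1$ points, and let $q=m^{-1}\sum_{y_i\in Q}K_i$. The density $q$ has bounded covariance, so $\int q\log q\ge-C$. Since $u\ge mq$, (9), (10) and Lemma 1(a)–(b) give

$$\varepsilon_n\ge m^{-1}\sum_{y_i\in Q}B_i\ge\log m-C-1-\log\inf_Q\lambda-o(1).$$

This bounds $m$. The bound on $u$ follows from (K2) and Lemma 1(a). □

***Proof of Theorem 1*** Fix $0<s_1<s_2$ and an integer $R\ge1$, and let $\Lambda=\{s_1<\lambda\le s_2\}$. Consider the half-open cubes $Q$ of the grid $R\mathbb Z^d$ that meet $\Lambda$. By Lemma 1(a) and (c), those not contained in $\Lambda$ have total volume $o(W)$. Let $s_Q$ be the value of $\lambda$ at the centre of $Q$, and let $X_Q$ be the periodic extension of the points $y_i\in Q$.

For numbers $c_Q$, write $[c_Q]=W^{-1}R^d\sum_Qc_Q$. Then $[\chi(s_Q)]\to\int_{s_1}^{s_2}\chi(s)ds/s$ for continuous $\chi$. We write $\approx$ when the absolute difference of two quantities has $\lim_{R\to\infty}\limsup_{n\to\infty}$ equal to zero.

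By Lemma 3(c) and (K2), for $y\in Q$,

$$u(y)+u_{X_Q}(y)\le C,\qquad|u(y)-u_{X_Q}(y)|\le\frac C{1+\mathrm{dist}(y,\partial Q)}+o(1),\tag{11}$$

where $C$ does not depend on $R$. Uniform continuity of $\psi$ on compact subsets of $[0,\infty)\times(0,\infty)$ now gives

$$W^{-1}\int_\Lambda\psi(u,\lambda)\approx[\Psi(X_Q,s_Q)]\ge[\Phi(s_Q)]\approx\int_{s_1}^{s_2}\Phi(s)\frac{ds}s .\tag{12}$$

Since $\psi\ge0$, letting $s_1\downarrow0$ and $s_2\uparrow\infty$ shows that $\liminf nD_n/W\ge C_K$. Lemma 2 then gives $C_K<\infty$ and (2). □

The lower bounds (12) for disjoint intervals add up to the limit of the total energy, so each is asymptotically an equality. With $\delta_Q=\Psi(X_Q,s_Q)-\Phi(s_Q)\ge0$, we therefore have

$$[\delta_Q]\approx0,\qquad W^{-1}\int_{\lambda>M}\psi(u,\lambda)\to\int_M^\infty\Phi(s)\frac{ds}s\quad(M>0).\tag{13}$$

***Proof of Theorem 2*** The first claim is Lemma 3(b), and the last is Lemma 1(c). In the notation above, $W^{-1}\#\{i:y_i\in\Lambda\}\approx[\rho(X_Q)]$, and this sequence is bounded. Let $\ell$ be a limit point of the left side. By (7),

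$$\Phi(s_Qe^\sigma)\le\Phi(s_Q)+\delta_Q-\sigma\rho(X_Q)+s_Q(e^\sigma-1).$$

Summing over $Q$ and using (13), we obtain, for every real $\sigma$,

$$\sigma\ell\le(e^\sigma-1)(s_2-s_1)+\int_{s_1}^{s_2}\{\Phi(s)-\Phi(se^\sigma)\}\frac{ds}s .$$

Both sides vanish and are differentiable at $\sigma=0$, so their derivatives there agree. Hence

$$\ell=s_2-s_1+\Phi(s_1)-\Phi(s_2).\tag{14}$$

Take $s_2=s$ and $s_1<\min(s,s_*)$. Then $\Phi(s_1)=s_1$, and no point lies in $\{\lambda\le s_1\}$. Since $W/n=a(N)/N$, the claim follows. □

The next lemma handles the bandwidths that (K4) excludes.

**Lemma 4** *Assume (K1)–(K3) and (A1)–(A3). If $h\ge n^{-1/(d+10)}$, then $D_n=O(h^9)$ and $v(N)/N=O(h^9)$.*

***Proof*** Let $m=\lceil h^{-d-10}\rceil\le n$, and write $n$ as a sum of integers $n'\in[m,2m)$. Take the union of KL point sets of these sizes, all with bandwidth $h$. By convexity, its divergence is at most the largest of their divergences. The pairs $(n',h)$ satisfy (K4) with $\theta=1/(d+11)$, and $n'h^d\asymp h^{-10}$, so Theorem 1 gives the first claim. The second follows from $N\ge h^{-10}$. □

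***Proof of Theorem 3*** We first show that, uniformly over $\|\phi\|_{2d+20}\le1$,

$$\int\phi(f_n-f)=O(h^4+v(N)/N).\tag{15}$$

If $h\ge n^{-1/(d+10)}$, this follows from Lemma 4 and Pinsker's inequality. Otherwise (K4) holds with $\theta=1/(d+10)$. Let $\Omega=\{\lambda>1\}$. The function $w$ of Lemma 3 is bounded on $\{1/2\le\lambda\le2\}$, and $|w|\le C\log n+|\log\lambda|$ everywhere. Lemma 1(d), with $s=1$ and $\tau=2$, gives

$$\int_\Omega g_\phi\,(K*w)=\int m_\phi w=\int_\Omega\lambda_\phi w+O(V).\tag{16}$$

Both of the integrals

$$S_1=\int_\Omega g\,(K*w+\varepsilon_n),\qquad S_2=\int_\Omega\lambda\,(e^w-1-w)$$

have nonnegative integrands. By (16) with $\phi\equiv1$,

$$S_1+S_2=\int_\Omega(u+\kappa-\lambda)+O(V)\le\int_{\Omega^c}\lambda+O(V)=O(V).$$

Since $|g_\phi|\le2g$ on $\Omega$, the bound on $S_1$ and (16) give $\int_\Omega\lambda_\phi w=O(V)$. The bound on $S_2$ then gives

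$$\int_\Omega\phi(hy)(u+\kappa-\lambda)\,dy=\int_\Omega\lambda_\phi(e^w-1)=O(V).$$

Also $\int_{\Omega^c}(u+\lambda)=O(W)$ by (6). Thus $\int\phi(hy)(u-\lambda)dy=O(V)$, and division by $n$ proves (15).

Now let $\|\phi\|_k\le1$ and $\tilde\phi=\phi-\mu_2h^2\Delta\phi/2$. Taylor's formula and (K1) give $\int\tilde\phi(x+hz)K(z)dz=\phi(x)+O(h^4)$, uniformly in $x$. Hence $n^{-1}\sum\phi(\xi_i)=\int\tilde\phi f_n+O(h^4)$. Applying (15) to $\tilde\phi$ proves (3), and with it the upper bound in (4).

For the lower bounds, integration by parts shows that every $\phi\in C_c^\infty$ satisfies

$$|\mathrm{err}_n(\phi)|\le\sup|F_n^{KL}-F|\int|\partial_1\cdots\partial_d\phi|.\tag{17}$$

Since $f$ is not harmonic, some $\phi_0\in C_c^\infty$ has $\int f\Delta\phi_0\ne0$. If $h^2\ge C_0v(N)/N$ for a large enough constant $C_0$, then (3) gives $|\mathrm{err}_n(\phi_0)|\ge ch^2$, and both lower bounds follow.

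Suppose instead that $h^2<C_0v(N)/N$. By Lemma 4, (K4) then holds. Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,s_*)$, and put $\phi=\chi(Nf)$. By Theorem 2, $\phi$ vanishes at every KL point. By Lemma 1(c), $\int\phi f\ge ca(N)/N$, and the support of $\phi$ has volume $O(a(N))$. On this support, (A1) gives $N|\partial^\beta f|\le C_{\beta,\epsilon}N^\epsilon$ for every $\epsilon>0$, so $\|\phi\|_k\le N^{o(1)}$. Using (17), both quantities in (4) are at least $N^{-1-o(1)}$, which suffices in this case.

Finally, $h^2+1/(nh^d)\ge n^{-2/(d+2)}$, with equality up to a factor of two at $h=n^{-1/(d+2)}$. □

***Proof of Theorem 4*** Here $\hat K(\zeta)=(1+|\zeta|^2)^{-(d+1)/2}$ and $\mu_2=d+1$.

Suppose first that $h\ge n^{-1/(d+10)}$. By Talagrand (1996), the squared quadratic Wasserstein distance from $f_n$ to the standard normal law is at most $2D(f_n\|f)$. Lemma 4 thus gives $\int|x|^2f_n=d+O(h^4)$. Since $\int|x|^2f_n=n^{-1}\sum|\xi_i|^2+d(d+1)h^2$ and $a(N)/N=o(h^2)$, (5) follows. We may therefore assume (K4).

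*Step 1: dilation.* Let $G$ be the density of $\sqrt{2U}Z$, where $U$ is standard exponential and $Z$ is an independent standard normal vector. Then $\hat G(\zeta)=(1+|\zeta|^2)^{-1}$, all moments of $G$ are finite, and $\int|z|^2G=2d$. Define

$$j_u(y)=(d+1)\int G(z)\,\psi(u(y),u(y+z))\,dz\ge0 .$$

Put $u_t(y)=\sum_iK(e^t(y-y_i))$. Taking Fourier transforms shows that

$$\partial_tu_t|_{t=0}=(d+1)(u-G*u)-d\,u.\tag{18}$$

Up to an additive constant, the energy of the points $e^ty_i$ is $e^{td}\int u_t\log u_t+e^{2t}\sum|\xi_i|^2/2$. Its derivative vanishes at $t=0$. Since $\int j_u=(d+1)\int(u-G*u)\log u$, this gives

$$nd-\sum_i|\xi_i|^2=\int j_u.\tag{19}$$

The logarithm of any nonempty sum of translates of $K$ is 1-Lipschitz. Hence

$$\psi(u(y),u(y+z))\le|z|u(y)+u(y+z),\tag{20}$$

and the same bound holds for each $u_X$.

*Step 2: the tail layer.* Fix $M>s_*$, and use the notation of the proof of Theorem 1 with $s_1=s_*/2$ and $s_2=M$. By (20) and Lemma 3(b), the integral of $j_u$ over $\{\lambda\le s_1\}$ is negligible.

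By (20) and Lemma 3(c), $j_u$ and $j_{u_{X_Q}}$ are uniformly bounded on $Q$, and the contributions to them from $|z|>L$ are uniformly small for large $L$. For $|z|\le L$, the arguments of $\psi$ lie in the compact set $\{0\le p,q\le C:\ p\le e^Lq,\ q\le e^Lp\}$, on which $\psi$ is continuous. Thus (11) gives

$$W^{-1}\int_\Lambda j_u\approx[\langle j_{u_{X_Q}}\rangle].$$

Let $\Psi_Q(t)=\Psi(e^tX_Q,s_Q)=\langle\psi(u_t,s_Q)\rangle$, where $u_t$ is now formed from $X_Q$. For $|t|\le1$, Lemma 3(c) and the Cauchy–Schwarz inequality give $u_t\le C$ and $|\partial_tu_t|+|\partial_t^2u_t|\le C\sqrt{u_t}$. Therefore

$$|\Psi_Q''(t)|=\left|\left\langle\partial_t^2u_t\log(u_t/s_Q)+(\partial_tu_t)^2/u_t\right\rangle\right|\le C,$$

independently of $R$. If $X_Q$ is empty, $\Psi_Q$ is constant. Since $\Psi_Q(t)\ge\Phi(s_Q)=\Psi_Q(0)-\delta_Q$ and $\delta_Q\le C$, Taylor's formula gives $|\Psi_Q'(0)|\le C\sqrt{\delta_Q}$. By (13) and the Cauchy–Schwarz inequality, $[\Psi_Q'(0)]\approx0$. On the other hand, (18) gives

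$$\Psi_Q'(0)=\langle j_{u_{X_Q}}\rangle-d\{\Psi(X_Q,s_Q)+\rho(X_Q)-s_Q\}.$$

Combining these facts with (13), (14) and $\Phi(s_1)=\int_0^{s_1}\Phi(s)ds/s$, we obtain

$$W^{-1}\int_{\lambda\le M}j_u\to d\left\{\int_0^M\Phi(s)\frac{ds}s-\Phi(M)\right\}.\tag{21}$$

*Step 3: the region $\{\lambda>M\}$.* If $|\log(p/q)|\le L$ and $|\log(p'/q')|\le1$, then

$$\left(\sqrt{\psi(p,q)}-\sqrt{\psi(p',q')}\right)^2\le C(1+L)\{\psi(p,p')+\psi(q,q')\}.\tag{22}$$

To see this, scale so that $p'=1$, and let $\delta=|\sqrt p-1|+|\sqrt q-\sqrt{q'}|$. If $\delta\le1/2$, both pairs lie in a fixed compact rectangle in $(0,\infty)^2$. There $\sqrt\psi$ is Lipschitz, so the left side is at most $C\delta^2$. If $\delta>1/2$, all four numbers are at most $C\delta^2$, so the left side is at most $C(1+L)\delta^2$. Now (6) gives (22).

For the normal target, $\int\psi(\lambda(y),\lambda(y+z))dy=nh^2|z|^2/2$, so $\int j_\lambda=d(d+1)nh^2$. The range $|z|>r$ contributes negligibly to this integral and, by (20), to $\int j_u$. For $|z|\le r$ and $x=hy$,

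$$\psi(\lambda(y),\lambda(y+z))\le\lambda(y)h^2|z|^2(1+|x|)^2e^{1+|x|}.$$

The sets $\{f\le M/N\}$ shrink to the empty set, so dominated convergence gives $\int_{\lambda\le M}j_\lambda=o(nh^2)$.

For $\lambda(y)>M$ and $|z|\le r$, apply (22) with $L=|z|$ to the pairs $(u(y),u(y+z))$ and $(\lambda(y),\lambda(y+z))$. Minkowski's inequality and (13) yield

$$\left\{\Big(\int_{\lambda>M}j_u\Big)^{1/2}-\Big(\int_{\lambda>M}j_\lambda\Big)^{1/2}\right\}^2\le C\left\{\int_{M/2}^\infty\Phi(s)\frac{ds}s+o(1)\right\}W,\tag{23}$$

where $C$ does not depend on $M$.

*Step 4: conclusion.* Since $C_K<\infty$, we can let $M\to\infty$ along a sequence on which $\Phi(M)\to0$. Then (21) and (23) give

$$\int j_u=d(d+1)nh^2+dC_KW+o(nh^2+W).$$

Together with (19), this is (5).

To minimize its order, note that if $N\le n^{1/(d+2)}$, the second term in (5) is at least $n^{-1/(d+2)-o(1)}$. Otherwise $\log N\asymp\log n$, and the two terms balance at $h^{d+2}\asymp(\log n)^{d/2-1}/n$. This gives the stated order. □
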